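# Risk-Sensitive Dynamic Programming with Eventual Discounting Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Eventual discounting lets discount factors exceed one, provided that their expected products vanish. Finite risk-neutral problems with this property can be solved in polynomial time. We prove that, with risk-sensitive preferences and nonpositive rewards, it is NP-hard to decide whether the optimal value is finite, and NP-hard to find an optimal action when the value is known to be finite. This holds with two actions, under the monotonicity conditions of Yeh (2024), for an arbitrarily small spectral radius, and when a single state has a discount factor above one by an arbitrarily small fixed amount. The threshold is sharp: if no discount factor exceeds one, the Bellman equation has at most one solution, and existence is decidable in polynomial time. After a default action is added, which gives up monotonicity, deciding uniqueness is coNP-hard and approximating the value is NP-hard.

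*Keywords:* Dynamic programming, Eventual discounting, Risk-sensitive preferences, Computational complexity

## 1. INTRODUCTION

Models with preference shocks, negative interest rates or endogenous patience often have discount factors above one in some states. For expected utility this causes little difficulty. Stachurski and Zhang (2021) and Yeh (2024) recover the standard optimality results under *eventual discounting*, which requires a discount operator to have spectral radius below one. With finitely many states and actions, the condition can be tested, and the model solved, by linear programming.

Yeh (2024, Section 7) carries the same condition over to risk-sensitive preferences. His Theorem 7.1 states that, under eventual discounting and several monotonicity assumptions, the optimal value is finite and is found by iterating an eventual contraction. This raises two questions. Is there an exact test for well-posedness, as there is for expected utility with positive rewards? Can every well-posed, eventually discounting model be solved efficiently?

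Unless P = NP, no polynomial-time test or algorithm of this kind exists once rewards may be negative. From a Boolean formula we build a finite model that meets every hypothesis of that theorem and whose Bellman equation has exactly two solutions for each satisfying assignment. Hence:

- deciding whether the optimal value is finite is NP-hard;
- finding an optimal action is NP-hard, even when the value is known to be finite; and
- Howard policy iteration can stop at exponentially many suboptimal values.

In particular, Theorem 7.1 of Yeh (2024) needs a further hypothesis. A two-state example already shows this. The hardness results show that no efficiently checkable hypothesis can single out the models with finite value, and that simply assuming a finite value does not restore tractability.

Only one state in the construction has a discount factor above one, and it may be $1.0001$. The spectral radius may be $0.0001$. If no discount factor exceeds one, there is at most one solution and existence can be decided in polynomial time. So the difficulty comes from precisely the feature that eventual discounting is meant to accommodate.

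*Related literature.* Risk-sensitive preferences of the form studied here are due to Hansen and Sargent (1995). Bäuerle and Jaśkiewicz (2018) and Ma et al. (2022) treat a constant discount factor by contraction arguments. For expected utility, eventual discounting reduces to constant discounting (Veinott, 1969; Feinberg and Huang, 2018). Peng et al. (2026) give long-run discount conditions for abstract dynamic programs. Their conditions imply a unique solution, so they fail in the monotone models constructed here. Borovička and Stachurski (2020) obtain an exact spectral test for Epstein–Zin utility without control. Montrucchio and Stanca (2026) study multiplicity caused by unbounded consumption, whereas our models are finite.

Known hardness results for Markov decision processes rest on other features, such as partial observation (Papadimitriou and Tsitsiklis, 1987), a nonrecursive mean–variance criterion (Mannor and Tsitsiklis, 2013), or a finite horizon written in binary (Balaji et al., 2019). Undiscounted exponential utility leads to linear programs (Denardo and Rothblum, 1979), and Proposition 2.1 below is a small extension of that theory. After a change of variables, our Bellman equation is close to the monotone min-polynomial systems of Esparza et al. (2008), whose probabilistic subclass can be solved to any accuracy in polynomial time (Etessami et al., 2020b). The closest hardness results concern least fixed points and uniqueness for arbitrary monotone maps given by circuits (Etessami et al., 2020a; Dang et al., 2020). We know of no earlier hardness result for the present model.

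The construction borrows four ideas. The sawtooth expansion of a parabola is the one used by Yarotsky (2017). The ladder of choices and averages that computes it resembles the examples of Melekopoglou and Condon (1994). Using a single quadratic term to encode a combinatorial problem goes back to Pardalos and Vavasis (1991) and Matsui (1996). Removing negative coefficients by a common offset is a device used by Balaji et al. (2019).

Section 2 describes the model and treats discount factors that are at most one. Section 3 states the main results and gives the construction. Section 4 covers IID discount factors and unit costs. Proofs are in the appendix.

## 2. RISK-SENSITIVE DECISION PROCESS WITH EVENTUAL DISCOUNTING

**2.1. Preliminary.** Vectors are ordered pointwise, $\mathbb 1$ is the vector of ones, $\rho$ is the spectral radius, and $\|\cdot\|$ is the maximum row sum norm. "Increasing" means nondecreasing. A map is *globally stable* if it has a unique fixed point and all its orbits converge to that point.

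A *literal* on $s\in\{-1,1\}^n$ is a requirement of the form $s_j=1$ or $s_j=-1$. A *clause* is a disjunction of between one and four literals. A *formula* $\Phi$ is a conjunction of $m\ge1$ clauses. Its size is $n+m$, and $\#\Phi$ is its number of satisfying assignments.

We use three standard facts. Satisfiability is NP-complete for clauses of at most three literals (Cook, 1971). Computing $\#\Phi$ is #P-complete (Valiant, 1979). Linear programs can be solved in polynomial time (Khachiyan, 1979).

**2.2. Risk-Sensitive Decision Process.** A *model* consists of a finite state space $\mathsf X$, finite nonempty action sets $\Gamma(x)$, rewards $r(x,a)\in\mathbb R$, discount factors $\beta(x,a)>0$, transition probabilities $P(x,a,y)$, and a risk coefficient $\theta>0$. Let $\Sigma$ be the set of stationary policies. For $\sigma\in\Sigma$ and $v\in\mathbb R^{\mathsf X}$, set

$$T_\sigma v(x):=r(x,\sigma(x))-\frac{\beta(x,\sigma(x))}{\theta}\ln\sum_y P(x,\sigma(x),y)e^{-\theta v(y)},\qquad Tv:=\max_{\sigma\in\Sigma}T_\sigma v .$$

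These maps are continuous and order preserving. A policy is *$v$-greedy* if $T_\sigma v=Tv$. A *solution* is a fixed point of $T$ in $\mathbb R^{\mathsf X}$. In terms of $U:=e^{-\theta v}$, the Bellman equation $v=Tv$ reads

$$U(x)=\min_{a\in\Gamma(x)}e^{-\theta r(x,a)}\Big(\sum_yP(x,a,y)U(y)\Big)^{\beta(x,a)}. \tag{1}$$

As in Yeh (2024), let $\bar r(x):=\max_a r(x,a)$ and define

$$v_\sigma:=\limsup_{k\to\infty}T_\sigma^k\bar r,\qquad v^*:=\max_{\sigma\in\Sigma}v_\sigma .$$

A policy is *optimal* if $v_\sigma=v^*$. We call a value *finite* if it is finite in every state.

As the input to an algorithm, a model is the list of numbers $e^{-\theta r(x,a)}$, $\beta(x,a)$ and $P(x,a,y)$, which are taken to be rational and written in binary. All our hard instances have $\theta=\ln2$ and integer rewards of polynomial magnitude.

**2.3. Eventual Discounting.** Define the matrix

$$L(x,y):=\Big(\max_{a}\beta(x,a)\Big)\Big(\max_{a}P(x,a,y)\Big).$$

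**Assumption 2.1.** $\rho(L)<1$.

**Assumption 2.2.**

- (i) $\mathsf X$ is a set of consecutive integers, and $\Gamma(x)$ does not depend on $x$.
- (ii) $r$ and $\beta$ depend only on the state and are increasing.
- (iii) If $x<x'$, then $P(x',a',\cdot)$ first-order stochastically dominates $P(x,a,\cdot)$ for all $a,a'$.

Assumption 2.1 gives Assumption 7.3 of Yeh (2024), the strongest form of eventual discounting in that paper. Assumption 2.2 gives his Assumption 7.1: take a scalar uniform shock and let $f(x,a,\cdot)$ be the quantile function of $P(x,a,\cdot)$. His Condition 7.1 and Assumption 7.2 hold in every finite model. Thus our two assumptions imply all the hypotheses of his Theorem 7.1.

With nonpositive rewards, the optimal value has a simple description.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $r\le0$.*

- (a) *$T_\sigma^k0\downarrow v_\sigma$. The value $v_\sigma$ is finite if and only if $T_\sigma$ has a fixed point, and it is then the greatest one.*
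- (b) *$v^*$ is finite if and only if a solution exists. In that case $v^*$ is the greatest solution, $T^k0\downarrow v^*$, and a policy is optimal if and only if it is $v^*$-greedy.*

**Example 2.1** (No Solution). Let $\mathsf X=\{0,1\}$, with one action and all transition probabilities equal to $1/2$. Take $\beta(0)=1/2$, $\beta(1)=5/4$, $r\equiv-1$ and $\theta=1$. Both assumptions hold, with $\rho(L)=7/8$. By Lemma 2.1, a solution would have $U\ge1$. But then (1) gives

$$U(1)>e\,2^{-5/4}\,U(1)^{5/4}>U(1).$$

So $v^*$ is not finite, contrary to Theorem 7.1 of Yeh (2024). The gap is in his Lemma 7.1, which treats the product of an increasing discount factor and an increasing certainty equivalent as increasing. That step can fail when the certainty equivalent is negative. $\square$

**2.4. Discount Factors at Most One.** The next result is the benchmark for our lower bounds. It needs neither monotonicity nor a sign restriction on rewards.

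**Proposition 2.1.** *Consider models that satisfy Assumption 2.1 and have $\beta\le1$.*

- (a) *There is at most one solution. If there is one, $T$ is globally stable.*
- (b) *Whether a solution exists can be decided in polynomial time.*

## 3. HARDNESS UNDER EVENTUAL DISCOUNTING

From now on, fix rational numbers

$$0<\beta_-<1<\beta_+\le2 .$$

Running times and implied constants may depend on them.

**3.1. Monotone Models.** Our main result is the following.

**Theorem 3.1.** *From a formula $\Phi$ one can compute in polynomial time a model $\mathcal M_\Phi$ with $O(nm)$ states, two actions, $\theta=\ln2$ and nonpositive integer rewards, such that:*

- (a) *The discount factor is $\beta_-$ in the lowest state, $\beta_+$ in the highest state, and $1$ elsewhere.*
- (b) *Assumptions 2.1 and 2.2 hold, with $\rho(L)=\beta_-$ and $\|L^2\|\le3\beta_-$.*
- (c) *There are exactly $2\,\#\Phi$ solutions. In particular, $v^*$ is finite if and only if $\Phi$ is satisfiable.*
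- (d) *Exactly $\#\Phi$ solutions are values of policies. If $v$ is one of them, every $v$-greedy policy has value $v$.*

**Corollary 3.1.** *For two-action models with nonpositive rewards that satisfy (a) and (b):*

- (i) *deciding whether $v^*$ is finite is NP-hard;*
- (ii) *finding an optimal action at a given state is NP-hard, even if $v^*$ is known to be finite; and*
- (iii) *counting the solutions is #P-hard.*

If the one-period discount factor is always below one, $T$ is a contraction. Part (b) shows that no such conclusion follows from a two-period bound, however small: the expected product of two consecutive discount factors is at most $3\beta_-$ from every state.

Part (d) concerns Howard policy iteration, which replaces $\sigma$ by a $v_\sigma$-greedy policy. Take $\Phi$ to be the single clause "$s_1=1$ or $s_1=-1$". The model then has $O(n)$ states, and the iteration can remain forever at any of $2^n$ distinct values. Only one of them is optimal.

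**3.2. Models with a Default Action.** The failure of existence can be removed by letting the agent default at a finite cost. The problem remains hard.

**Theorem 3.2.** *Given $\Phi$ and $K\in\mathbb N$, one can add one action with a nonpositive reward at the highest state $\bar x$ of $\mathcal M_\Phi$, and compute an integer $\nu<0$ that does not depend on $K$, in time polynomial in $n+m+K$, such that:*

- (a) *$\rho(L)=\beta_-$ and $\|L^2\|\le3\beta_-$.*
- (b) *There are exactly $2\,\#\Phi+1$ solutions.*
- (c) *$T$ is globally stable if and only if $\Phi$ is unsatisfiable.*
- (d) *$v^*(\bar x)\ge\nu$ if $\Phi$ is satisfiable, and $v^*(\bar x)=\nu-K$ otherwise.*

The added action violates Assumption 2.2.

**Corollary 3.2.** *Consider models with $r\le0$, $\rho(L)=\beta_-$ and finite $v^*$, in which the only discount factor above one is $\beta_+$ and occurs at a single state. Deciding uniqueness of the solution is coNP-hard, and so is deciding global stability. Approximating $v^*$ within any fixed additive error, or within any fixed factor, is NP-hard.*

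Hence, unless NP = coNP, no family of certificates that can be verified in polynomial time covers all globally stable models. This applies, for example, to spectral radius bounds and drift functions.

These are worst-case results. They use exponentially small probabilities and margins, and they say nothing about models with nonnegative rewards. We do not claim that the problems belong to NP or coNP.

**3.3. Construction.** We first encode $\Phi$ in a concave piecewise affine function of one variable, which dips below a parabola only near satisfying assignments. We then cancel the parabola with the convex term supplied by the discount factor $\beta_+$. Finally, we realize the resulting scalar equation as a monotone model. Put

$$\delta:=\frac{2^{-n}}{4m},\qquad \eta:=\frac{\delta^2}{12},\qquad \kappa:=\frac{(\beta_+-1)\eta^2}{4},\qquad \gamma:=\sum_{k=1}^n4^{-k},\qquad d:=n+5 .$$

*Step 1: A circuit.* A *circuit* has nodes $1,\dots,N$ arranged in layers. Node $i$ lies in layer $d_i$ and computes

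$$\phi_i(t)=e_i(t)+\min_{a\in\{0,1\}}\sum_j\lambda_{iaj}\phi_j(t)\qquad(t\in\mathbb R). \tag{2}$$

In the first layer, $e_i(t)=\pm t$ and $\lambda_{iaj}=0$. In later layers, $e_i$ is a constant in $[-1,1]$ and $\lambda_{ia\cdot}$ is a probability vector on the preceding layer. Every $\phi_i$ is therefore $1$-Lipschitz.

For each literal of $\Phi$, build a *ladder* with nodes $A_0=t$, $B_0=-t$ and

$$A_k=\min\{A_{k-1},B_{k-1}\}+2\cdot4^{-k},\qquad B_k=\tfrac12(A_{k-1}+B_{k-1})\qquad(1\le k\le n).$$

Its output node is $\frac12(A_n+B_n)$. Associate the choice of $B_{k-1}$ in the minimum with $s_k=1$, and the choice of $A_{k-1}$ with $s_k=-1$. If the literal prescribes $s_j$, replace the minimum at stage $j$ by the prescribed entry.

Pad each clause to four literals by repetition, and use two layers to take the minimum of its four ladder outputs. The last node $N$ lies in layer $d$. It averages these $m$ minima and subtracts $(\gamma+\delta^2)/2$. Thus $N=O(nm)$.

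**Lemma 3.1.** *There is a bijection $s\mapsto t_s$ from $\{-1,1\}^n$ onto the odd multiples of $2^{-n}$ in $(-1,1)$, with $\operatorname{sign}t_s=s_1$, such that*

$$2\phi_N(t)=D(t)-t^2-\delta^2,\qquad\text{where}\quad D(t):=\frac1m\sum_{\text{clauses }C}\ \min_{s\text{ satisfies }C}(t-t_s)^2 .$$

*Step 2: A scalar equation.* For $z>0$, write $t=(z-1)/\eta$ and set

$$p(z):=\frac1d\Big(\frac z2+\frac{\beta_+-1}{2\beta_+}\Big),\qquad y_i(z):=d_i\,p(z)+2\kappa\phi_i(t).$$

Define $\alpha_i$ and $b_i$ by $\alpha_iz+b_i=p(z)+2\kappa e_i(t)$. Then (2) becomes

$$y_i(z)=\alpha_iz+b_i+\min_a\sum_j\lambda_{iaj}y_j(z). \tag{3}$$

Let $\xi:=(\beta_+-1)/(8d)$. The slope and intercept of $p$ lie in $[2\xi,1/2]$. Since $\eta\le1/(4d)$, those of $z\mapsto2\kappa e_i(t)$ are at most $2\kappa/\eta\le\xi$ in absolute value. Hence

$$\xi\le\alpha_i\le1,\qquad \xi\le b_i\le1, \tag{4}$$

and every $y_i$ is positive and increasing. The equation that the model will encode is

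$$z=G(z):=y_N(z)+\frac{z^{\beta_+}}{2\beta_+}. \tag{5}$$

**Lemma 3.2.** *For each satisfying assignment $s$, equation (5) has exactly two roots with $t\in J_s:=[t_s-2\delta,\,t_s+2\delta]$. Both are interior, and $y_N$ is affine for $t\in J_s$. These intervals are disjoint, and $G(z)>z$ whenever $t$ lies in none of them.*

*Step 3: The model.* Let $\mathsf X=\{-1,0,1,\dots,N+1\}$, $\Gamma(x)=\{0,1\}$ and $\theta=\ln2$. Assign discount factors as in Theorem 3.1(a). Let $\Lambda=2^q$, where $q$ is the least common multiple of the denominators of $\beta_-$ and $\beta_+$ times the least positive integer for which

$$\Lambda\ge\max\{5/\xi,\ 80/\beta_-\}.$$

Define

$$W:=\Lambda^{\left\lceil\frac{N+1}{1-\beta_-}+\frac{2}{\beta_+-1}\right\rceil},\qquad c_{-1}:=W^{1-\beta_-},\qquad c_x:=\Lambda^{N+1-x}\quad(0\le x\le N+1),$$

$$r(x):=-\log_2c_x,\qquad S:=c_0W,\qquad S':=(S/\Lambda)^{\beta_+}.$$

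The numbers $W,c_x,S,S'$ are powers of two with nonnegative integer exponents. The choice of $W$ gives $c_{-1}\ge c_0$ and $S'\ge S$.

For $1\le i\le N$, define weights

$$\omega_{ia}(j):=\lambda_{iaj}\quad(1\le j<N),\qquad \omega_{ia}(N):=\alpha_i,\qquad \omega_{ia}(N+1):=\frac{S}{2\beta_+S'}\,\mathbb 1\{i=N\}.$$

Their sum $\Omega_{ia}$ is at most $3$. Set

$$\omega_{ia}(0):=\frac{c_0b_i-c_i+\Omega_{ia}}{c_0-1}. \tag{6}$$

Since $c_0b_i\ge c_0/\Lambda\ge c_i\ge\Omega_{ia}$, this weight lies in $[0,2]$.

From a state $i\in\{1,\dots,N\}$, action $a$ leads to $j\ge0$ with probability $\omega_{ia}(j)/c_i$, and to $-1$ otherwise. The probabilities of the states $j\ge0$ sum to at most $5/c_i<1$. The two actions coincide at $N$, and state $N+1$ is given the same transition law as $N$. States $-1$ and $0$ move to $-1$ with certainty. This defines $\mathcal M_\Phi$.

For a policy $\sigma$, let $G_\sigma$ be obtained from $G$ by using action $\sigma(i)$ in place of the minimum in (3).

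**Lemma 3.3.** *The map $v\mapsto z=2^{-v(N)}/S$ is a bijection from the solutions of $\mathcal M_\Phi$ onto the positive roots of $z=G(z)$, and smaller roots correspond to greater solutions. The same holds for the fixed points of $T_\sigma$ and the roots of $z=G_\sigma(z)$.*

## 4. EXTENSIONS: IID DISCOUNT FACTORS AND UNIT COSTS

In $\mathcal M_\Phi$ the discount factor depends on a controlled state, and the rewards grow with the formula. If monotonicity is not required, either feature can be removed.

**Theorem 4.1.** *Problems (i) and (ii) of Corollary 3.1 are NP-hard in each of the following classes of two-action models with $r\le0$ and $\theta=\ln2$.*

- (a) *Fix a rational probability distribution $\pi$ with support $\{\beta_-,1,\beta_+\}$ and mean below one. The class consists of models in which the next discount factor has law $\pi$ given any state and action, and $\rho(L)$ equals the mean of $\pi$.*
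- (b) *The class consists of models with rewards in $\{-1,0\}$ and $\rho(L)<1$, in which one state has discount factor $\beta_+$ and no other has a discount factor above one.*

In (a) the discount factors are IID under every policy, although the rest of the state may be correlated with them.

## APPENDIX A. APPENDIX

Let $r_\sigma(x):=r(x,\sigma(x))$, and define $\beta_\sigma$ and $P_\sigma$ likewise. Put $L_\sigma(x,y):=\beta_\sigma(x)P_\sigma(x,y)$, so that $0\le L_\sigma\le L$. Jensen's inequality gives

$$T_\sigma v\le r_\sigma+L_\sigma v. \tag{7}$$

Under Assumption 2.1, let $w:=\sum_{k\ge0}L^k\mathbb 1\ge\mathbb 1$. Since $Lw=w-\mathbb 1$, inequality (7) implies

$$T(cw)\le cw\qquad\text{for all sufficiently large }c. \tag{8}$$

**Lemma A.1.** *Let Assumption 2.1 hold. Suppose that $\hat v$ is the only solution and that some $\hat v$-greedy policy $\sigma$ has $\beta_\sigma\le1$. Then $T$ is globally stable.*

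*Proof.* Fix $v$. Take $c>0$ so large that (8) holds and both $v$ and $\hat v$ lie between $\hat v-c\mathbb 1$ and $cw$. We have

$$T(\hat v-c\mathbb 1)\ge T_\sigma(\hat v-c\mathbb 1)=\hat v-c\beta_\sigma\ge\hat v-c\mathbb 1 .$$

So the orbit of $\hat v-c\mathbb 1$ increases and the orbit of $cw$ decreases, and $\hat v$ lies between them. Both limits are solutions, hence equal to $\hat v$. The orbit of $v$ is trapped between these two orbits. $\square$

### A.1. Proofs in Section 2.

*Proof of Lemma 2.1.* (a) Since $T_\sigma0=r_\sigma\le\bar r\le0$, the sequence $T^k_\sigma0$ decreases, and $T_\sigma^{k+1}0\le T_\sigma^k\bar r\le T_\sigma^k0$. Its limit is therefore $v_\sigma$. If the limit is finite, it is a fixed point by continuity. If $v$ is any fixed point, (7) gives $v\le L_\sigma^kv\to0$. Hence $v\le0$, so $v=T_\sigma^kv\le T_\sigma^k0$ and $v\le v_\sigma$.

(b) A solution $v$ is a fixed point of $T_\sigma$ for every $v$-greedy $\sigma$. By (a), $v\le v_\sigma\le v^*\le0$, so $v^*$ is finite.

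Conversely, suppose that $v^*$ is finite. The sequence $T^k0$ decreases to a limit $\bar v\ge v^*$. This limit is a solution, so $\bar v\le v^*$ by the previous paragraph. Thus $\bar v=v^*$ is the greatest solution, and every $v^*$-greedy policy is optimal. If $\sigma$ is optimal, then $T_\sigma v^*=v^*=Tv^*$, so $\sigma$ is $v^*$-greedy. $\square$

*Proof of Proposition 2.1.* Let $\mathsf K_\sigma:=\{x:\beta_\sigma(x)<1\}$. Every state leads to $\mathsf K_\sigma$ under $P_\sigma$. Otherwise $L_\sigma^k\mathbb 1=1$ at some state for all $k$, contradicting $\rho(L)<1$.

(a) Let $v,v'$ be solutions with $\mu:=\max_x(v-v')(x)>0$, and let $\sigma$ be $v$-greedy. At a maximizer $x$,

$$\mu\le T_\sigma v(x)-T_\sigma v'(x)\le\beta_\sigma(x)\mu .$$

The second inequality is strict unless $v-v'=\mu$ on the support of $P_\sigma(x,\cdot)$. So the set of maximizers is closed under $P_\sigma$ and misses $\mathsf K_\sigma$, which is impossible. Hence $v\le v'$, and $v=v'$ by symmetry. Lemma A.1 gives global stability.

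(b) Let $Q(x,a,y):=e^{-\theta r(x,a)}P(x,a,y)\,\mathbb 1\{\beta(x,a)=1\}$, and let $Q_\sigma$ be the corresponding matrix. We claim that a solution exists if and only if $\rho(Q_\sigma)<1$ for some $\sigma$.

Suppose that $v$ is a solution and $\sigma$ is $v$-greedy. By (1), $U=Q_\sigma U+b$, where $b$ equals $U$ on $\mathsf K_\sigma$ and zero elsewhere. Thus $\sum_kQ_\sigma^kb\le U$. The vector $\sum_{k<|\mathsf X|}Q_\sigma^kb$ is strictly positive because every state leads to $\mathsf K_\sigma$. It follows that $\sum_kQ_\sigma^k\mathbb 1$ is finite, so $\rho(Q_\sigma)<1$.

Suppose instead that $\rho(Q_\sigma)<1$. Put $h:=\sum_kQ_\sigma^k\mathbb 1$ and $U:=ch$. For large $c$, the right side of (1) is at most $U$. Off $\mathsf K_\sigma$ this follows from $Q_\sigma h\le h$, and on $\mathsf K_\sigma$ from $\beta_\sigma<1$. So $v:=-\theta^{-1}\ln U$ satisfies $Tv\ge v$. Its orbit increases and is bounded above by (8), and hence converges to a solution. This proves the claim.

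Now consider the polyhedron

$$\Big\{h\ge0:\ h(x)\le1+\sum_yQ(x,a,y)h(y)\ \text{ for all feasible }(x,a)\Big\}.$$

If $\rho(Q_\sigma)<1$, it is bounded above by $\sum_kQ^k_\sigma\mathbb 1$. Conversely, the sequence $h_0=0$, $h_{k+1}=\min_\sigma(\mathbb 1+Q_\sigma h_k)$ increases and lies in the polyhedron. If the polyhedron is bounded, the limit satisfies $h=\mathbb 1+Q_\sigma h$ for some $\sigma$, so $\rho(Q_\sigma)<1$. Boundedness is decided by maximizing $\sum_xh(x)$, which is a linear program. $\square$

### A.2. Proofs in Section 3.

*Proof of Lemma 3.1.* Evaluate a ladder with all choices fixed according to $s$. Put $M_k:=(A_k+B_k)/2$ and $\tau_k:=4^k(A_k-B_k)/2$, so that $M_0=0$ and $\tau_0=t$. The entry chosen at stage $k$ is $M_{k-1}-s_k4^{1-k}\tau_{k-1}$, and $B_k=M_{k-1}$. Hence

$$\tau_k=1-2s_k\tau_{k-1},\qquad M_k=M_{k-1}+4^{-k}\tau_k .$$

The first relation gives $(\tau_k-1)^2=4\tau_{k-1}^2$, that is, $2\tau_k=1+\tau_k^2-4\tau_{k-1}^2$. Summing with weights $4^{-k}$ yields

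$$2M_n=\gamma+4^{-n}\tau_n^2-t^2 .$$

The function $\tau_n$ is affine in $t$ with slope $\pm2^n$. Let $t_s$ be its zero. Then

$$2M_n=\gamma+(t-t_s)^2-t^2. \tag{9}$$

To locate $t_s$, start from $\tau_n=0$ and use $\tau_{k-1}=s_k(1-\tau_k)/2$. The first step gives $\pm1/2$. For $j\ge1$, the maps $x\mapsto\pm(1-x)/2$ send the odd multiples of $2^{-j}$ in $(-1,1)$ bijectively onto the odd multiples of $2^{-j-1}$ in $(0,1)$ and in $(-1,0)$, respectively. So $s\mapsto t_s$ is the stated bijection, and $t_s$ has the sign of $s_1$.

Each node is increasing in its inputs. Therefore the output of a ladder is the minimum of $M_n$ over the choices it allows, which are the $s$ satisfying its literal. Taking minima within clauses and averaging over clauses in (9) proves the formula for $\phi_N$. $\square$

*Proof of Lemma 3.2.* For $z=1+\eta t>0$, define

$$\psi(t):=\frac{z^{\beta_+}-1-\beta_+(z-1)}{2\beta_+\kappa}.$$

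Since $y_N(z)=z/2+(\beta_+-1)/(2\beta_+)+2\kappa\phi_N(t)$, Lemma 3.1 gives

$$G(z)-z=\kappa E(t),\qquad E(t):=\psi(t)+2\phi_N(t)=\psi(t)-t^2+D(t)-\delta^2 .$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''(t)=2z^{\beta_+-2}>0$. For $|t|\le2$,

$$|\psi''(t)-2|\le2|z^{-1}-1|\le4\eta|t| .$$

Integrating twice gives

$$|\psi'(t)-2t|\le8\eta\le1,\qquad|\psi(t)-t^2|\le\tfrac{16}3\eta\le\tfrac12\delta^2\qquad(|t|\le2). \tag{10}$$

Suppose that $|t|\le2$ and $E(t)\le0$. Then $D(t)\le\frac32\delta^2$, so each of the $m$ minima in $D(t)$ is at most $\frac32m\delta^2<4^{-n}$. The points $t_s$ are at least $2^{1-n}$ apart, so all these minima are attained at the same $s$. This $s$ satisfies $\Phi$, and $(t-t_s)^2=D(t)<4\delta^2$. Thus $t$ is interior to $J_s$.

Next let $s$ satisfy $\Phi$. Since $2\delta\le2^{-n-1}$, the interval $J_s$ lies in $(-1,1)\setminus\{0\}$ and meets no other $J_{s'}$. On it, $D(t)=(t-t_s)^2$. So $\phi_N$ is affine and $E$ is strictly convex there. By (10), $E$ is negative at $t_s$ and positive at both endpoints. It has exactly two zeros in $J_s$.

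It remains to treat $|t|>2$. We have shown that $E(\pm2)>0$. By (10) and convexity, $\psi'\ge3$ for $t\ge2$ and $\psi'\le-3$ for $-1/\eta<t\le-2$. Since $2\phi_N$ is $2$-Lipschitz, $E$ stays positive on both ranges. $\square$

*Proof of Lemma 3.3.* We solve (1) state by state. At $-1$ it reads $U(-1)=W^{1-\beta_-}U(-1)^{\beta_-}$, so $U(-1)=W$. Then $U(0)=c_0W=S$.

At a state $1\le i\le N$, the transitions to $0$ and $-1$ contribute

$$\omega_{ia}(0)S+\big(c_i-\Omega_{ia}-\omega_{ia}(0)\big)W=b_iS,$$

by (6). Hence

$$U(i)=b_iS+\min_a\sum_{j\ge1}\omega_{ia}(j)U(j). \tag{11}$$

Write $U(N)=Sz$. By (3) and induction on layers, equations (11) for $i<N$ are equivalent to $U(i)=Sy_i(z)$.

States $N$ and $N+1$ have the same transition law, with $c_N=\Lambda$ and $c_{N+1}=1$. So, given the equation at $N$, the equation at $N+1$ is equivalent to

$$U(N+1)=(U(N)/\Lambda)^{\beta_+}=S'z^{\beta_+}.$$

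Substituting these expressions into (11) for $i=N$ gives $Sz=SG(z)$. Conversely, each positive root defines a solution through the same expressions. They are increasing in $z$, which proves the claim about order. The argument is unchanged when actions are fixed by $\sigma$. $\square$

*Proof of Theorem 3.1.* We have $N=O(nm)$ and $\Lambda=O(n)$, so all data have polynomial bit length and can be computed in polynomial time. Part (a) holds by construction.

(b) Rewards and discount factors are increasing. To check stochastic dominance, let $x<x'$. If $x\le0$, then $P(x,a,\cdot)$ is concentrated on the lowest state. If $x=N$, the two laws coincide. If $1\le x<N$, then $P(x,a,\cdot)$ puts no mass on $N+1$ and mass at most $5/c_x$ on $\{0,\dots,N\}$, whereas (4) gives

$$P(x',a',N)\ge\frac{\xi}{c_{\min\{x',N\}}}\ge\frac{\xi\Lambda}{c_x}\ge\frac5{c_x}.$$

Thus Assumption 2.2 holds.

The only nonzero entry in row $-1$ of $L$ is $L(-1,-1)=\beta_-$. For $x\ge0$,

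$$L(x,-1)\le2,\qquad\sum_{y\ge0}L(x,y)\le2\cdot2\cdot\frac5\Lambda\le\frac{\beta_-}4. \tag{12}$$

So $L$ is block triangular and $\rho(L)=\beta_-$. Also $L\mathbb 1\le3\cdot\mathbb 1$, and hence $\|L^2\|\le2\beta_-+\frac34\beta_-\le3\beta_-$.

(c) Combine Lemmas 2.1, 3.2 and 3.3.

(d) Let $v$ be a solution whose root $z$ has $t\in J_s$, and let $\sigma$ be $v$-greedy. The function $G_\sigma-G$ is nonnegative, is affine for $t\in J_s$, and vanishes at the interior point $z$. So it vanishes for all $t\in J_s$. Both roots associated with $s$ are therefore fixed points of $G_\sigma$. Since $G_\sigma$ is strictly convex, it has no others.

By Lemmas 2.1(a) and 3.3, $v_\sigma=v$ if and only if $z$ is the smaller of the two roots. Finally, any policy whose value is the solution $v$ is $v$-greedy. This proves (d). $\square$

*Proof of Corollary 3.1.* Parts (i) and (iii) follow from Theorem 3.1(c).

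For (ii), let $\Psi$ be a formula in $s_2,\dots,s_n$ with at most three literals per clause. Form $\Phi$ by adding the literal $s_1=1$ to every clause. Then $\Phi$ is satisfiable, so $v^*$ is finite and corresponds to the least root of (5). By Lemmas 3.1 and 3.2, this root has $t<0$ if $\Psi$ is satisfiable and $t>0$ otherwise.

Consider node $A_1$ in the ladder of any literal of $\Psi$. Its two actions select $A_0$ and $B_0$. By (11), their values in terms of $U$ differ by $S(y_{A_0}-y_{B_0})=4S\kappa t$. So, by Lemma 2.1(b), every optimal policy selects $A_0$ if $\Psi$ is satisfiable and $B_0$ if it is not. $\square$

*Proof of Theorem 3.2.* Put $H:=2^{K+2}$. At $\bar x=N+1$, add an action that leads to $-1$ with certainty, has discount factor one, and has reward $-\log_2(HS'/W)\le0$. The bounds (12) still hold, which gives (a).

In the proof of Lemma 3.3, only the equation at $N+1$ changes. It becomes $U(N+1)=S'\min\{z^{\beta_+},H\}$. Solutions now correspond to positive roots of

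$$z=y_N(z)+\frac{\min\{z^{\beta_+},H\}}{2\beta_+}. \tag{13}$$

Let $z_H:=H^{1/\beta_+}>2$. For $z\le z_H$, equation (13) is (5). Its $2\,\#\Phi$ roots are below $2$, and $G(z_H)>z_H$. For $z\ge z_H$, the right side of (13) has slope at most $1/2+2\kappa/\eta\le3/4$. So there is exactly one more root, and it exceeds $z_H$. This proves (b).

If $\Phi$ is unsatisfiable, this last root is the only one. A greedy policy then defaults at $\bar x$, so all its discount factors are at most one, and Lemma A.1 applies. If $\Phi$ is satisfiable, the solution is not unique. This proves (c).

Set $\nu:=-\log_2(4S')$. By Lemma 2.1(b), $v^*$ corresponds to the least root of (13). At that root, $U(\bar x)\le4S'$ if $\Phi$ is satisfiable, and $U(\bar x)=HS'$ otherwise. This proves (d). $\square$

*Proof of Corollary 3.2.* The first two claims follow from Theorem 3.2(b) and (c). For an additive error $C$, use (d) with $K>2C$. For a factor $C\ge1$, use (d) with $K>C^2|\nu|$, noting that $|\nu|$ is polynomially bounded. $\square$

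### A.3. Proofs in Section 4.

*Proof of Theorem 4.1.* (a) Build $\mathcal M_\Phi$ with the additional requirement $\Lambda\ge5/\min_\zeta\pi(\zeta)$. Replace state $-1$ by states $(\mathrm{exit},\zeta)$ and $(\mathrm{rest},\zeta)$ for $\zeta\in\{\beta_-,1,\beta_+\}$, each with discount factor $\zeta$. Exit states have reward $-\log_2W$, and rest states have reward zero. All six move to $(\mathrm{rest},\zeta')$ with probability $\pi(\zeta')$.

Keep the transitions among the states $x\ge0$. From such a state, move to $(\mathrm{exit},\zeta)$ with probability

$$\pi(\zeta)-\sum_{y\ge0:\ \beta(y)=\zeta}P(x,a,y)\ \ge\ 0 .$$

The next discount factor now has law $\pi$. The matrix $L$ is block triangular. Its rest block has rank one, with spectral radius equal to the mean of $\pi$. Its exit block is zero, and the remaining block has spectral radius at most $\beta_-/4$. So $\rho(L)$ is the mean of $\pi$.

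Every policy has value zero on the rest states. Any solution that vanishes there has $U=W$ on the exit states, and so satisfies the equations of $\mathcal M_\Phi$ on $\{0,\dots,N+1\}$. Conversely, every solution of $\mathcal M_\Phi$ extends in this way. By Lemma 2.1(b), $v^*$ is finite in one model if and only if it is finite in the other. In that case the values and optimal actions agree on $\{0,\dots,N+1\}$.

(b) In $\mathcal M_\Phi$, replace each state $x\in\{0,\dots,N\}$ by a deterministic path of $|r(x)|$ states, each with reward $-1$ and discount factor one. Transitions into $x$ enter the first state of the path, and the last state inherits the actions and transitions of $x$. Replace $-1$ by a path of $\log_2W$ such states, followed by an absorbing state with reward zero and discount factor $\beta_-$.

The new model has polynomial size. Eliminating the path states from (1) recovers the original equations at $0,\dots,N+1$ and the value $U(-1)=W$. So solutions and greedy actions correspond.

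It remains to check that $\rho(L)<1$. The block that replaces $-1$ has spectral radius $\beta_-$. On the other block, let $h$ equal one at $N+1$ and at the first state of each path, and let it decrease strictly along each path while staying above $1/2$. By (12), this block maps $h$ to a vector strictly below $h$ in every coordinate. Its spectral radius is therefore below one, and Lemma 2.1(b) completes the proof. $\square$
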